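# One Token per Bit: Optimal Black-Box Change Detection for Rotary Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompts whose two largest logits nearly tie are sensitive detectors of changes to a language model. It has not been known how close to a tie a short prompt can come, or what it costs to find one from output tokens alone. We address both questions for rotary transformers of any fixed depth, in exact arithmetic.

Almost every model falls into one of two classes. In the first, the greedy answer to a long prompt depends only on its last token. Near ties then do not exist, and detecting a weight change of size $\epsilon$ takes $\Theta(\epsilon^{-2})$ output tokens. In the second, $(1+o(1))\log_2(1/\epsilon)$ output tokens suffice, with prompts of length $\mathrm{polylog}(1/\epsilon)$. Each later check costs two output tokens and raises no false alarm. The leading constant is optimal among all adaptive protocols, including those that vary the temperature or request long responses.

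The main tool is a pair of words of length $\mathrm{poly}(K)$, independent of the weights, whose exchange acts as a $2^{-K}$ fraction of a token substitution.

## 1 Introduction

A user who relies on an LLM API needs to know when the model behind it has changed. Often the only evidence is generated text, and every token is billed.

Chauvin et al. (2026a) proposed monitoring *Border Inputs*, prompts on which two tokens share the largest logit. They proved that the signal-to-noise ratio at such a prompt diverges as the temperature tends to zero. Their method, B3IT, scans a list of candidates for these prompts. As they observe, exact ties have probability zero for real-valued logits, and they attribute the ties they find to rounding and nondeterminism. Their theory therefore starts once a Border Input is in hand and does not give the total cost of detecting a change of a given size. They also ask whether multi-token responses could lower that cost.

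We determine the cost in output tokens. Scanning a list requires a power of $1/\epsilon$. We instead *construct* a near tie, gaining one bit of precision per query while keeping the prompt short. The total cost, input included, is polylogarithmic.

**Contributions.**

1. We show that discrete prompts of polynomial length can make exponentially small, calibrated adjustments to every rotary transformer (Theorem 3.1 and Lemma 3.2).
2. We characterize, up to a null set, the models that have arbitrarily sharp near ties (Theorem 3.3).
3. We give a detector that uses $(1+o(1))\log_2(1/\epsilon)$ greedy one-token queries of polylogarithmic length (Theorems 4.1 and 4.2).
4. We prove a matching lower bound. Neither temperature control nor multi-token responses improve the leading term (Theorem 4.3).

**Roadmap.** Section 2 gives the model and Section 3 develops the theory. Section 4 presents the detector and its optimality. Section 5 discusses earlier work. All proofs are in Appendix B.

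## 2 System model

The API serves a causal transformer with vocabulary $[d]$, $d\ge2$, width $m\ge2$ and $D$ layers. Tokens are embedded by a free matrix. Let $\mathrm{Norm}(u)=u/\sqrt{c_0+\|u\|^2/m}$, with $c_0>0$ fixed. Given hidden states $u_t$, each attention head forms

$$\mathbf q_t=\mathrm{Rot}(t\omega)W_Q\mathrm{Norm}(u_t),\quad \mathbf k_t=\mathrm{Rot}(t\omega)W_K\mathrm{Norm}(u_t),\quad \mathbf v_t=W_OW_V\mathrm{Norm}(u_t),$$

and adds $\sum_{s\le t}e^{\langle \mathbf q_t,\mathbf k_s\rangle}\mathbf v_s\big/\sum_{s\le t}e^{\langle \mathbf q_t,\mathbf k_s\rangle}$ to $u_t$. Here $\mathrm{Rot}(\varphi)$ rotates $\nu\ge1$ coordinate planes by the angles $\varphi_1,\dots,\varphi_\nu$. As in the standard rotary encoding (Su et al., 2024), $\omega_1=1$. The other frequencies are arbitrary.

Attention is followed by a residual feed-forward map. It is real-analytic jointly in its input and weights, and vanishes when its weights do. GELU and SwiGLU blocks qualify. As in Chauvin et al. (2026a), the head is affine:

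$$z_\theta(x)=W\,\mathrm{Norm}(u_{|x|})+\beta .$$

The vector $\theta\in\mathbb R^q$ collects all weights, and "almost every" refers to Lebesgue measure. The *answer* to a prompt is its top token. Its *gap* is the difference between its two largest logits.

**Change detection.** A protocol queries $\theta$ during initialization. During detection it queries either $\theta$ (hypothesis $H_0$) or $\theta+\epsilon h$ for an unknown unit vector $h$ (hypothesis $H_1$). For each output token it may adaptively choose the context and a temperature $T\ge0$. This covers multi-token responses. It knows the vocabulary, $D$, $\omega$ and the target sensitivity $\epsilon$, but none of the weights. The model is fixed and $\epsilon\to0$.

**Types of models.** A model is *context-blind* if its answer to every sufficiently long prompt is a function of the last token alone. Otherwise it is *context-sensitive*. Both classes contain nonempty open sets of weights (Appendix B.4).

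## 3 Theoretical analysis

### 3.1 Rationale

Replacing one token in a prompt of length $L$ moves the logits by roughly $1/L$. Bisecting between two prompts with different answers therefore guarantees a gap of only about $1/L$. Reaching $\epsilon$ this way takes about $1/\epsilon$ input tokens.

To do better, we make many substitutions whose effects nearly cancel. In one layer these effects add, and the cancellation is a filter design problem. In a deep model the substitutions interact, and the interactions can be exponentially larger than the intended effect. We remove them one layer at a time, without knowing the weights.

### 3.2 Fractional substitutions

Fix two tokens $\mathtt a\ne\mathtt b$. The following definition captures the fact that what a token writes to the cache of a layer depends only on the caches below it.

**Definition.** Let $\mathcal B=\mathcal B_0\times\dots\times\mathcal B_\ell$ be a product of complex Banach spaces with the maximum norm. A *cascade* of depth $\ell$, radius $r$, speed $\eta$ and clock $\alpha\in\mathbb R^\nu$ is a pair of holomorphic maps

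$$f_{\mathtt a},f_{\mathtt b}:\{\varphi\in\mathbb C^\nu:\|\operatorname{Im}\varphi\|_\infty<r\}\times\{\mu\in\mathcal B:\|\mu\|<r\}\to\mathcal B,$$

bounded by $\eta$ and $2\pi$-periodic in each coordinate of $\varphi$, such that:

- level $0$ is the same for both letters and depends only on $(\varphi,\mu_0)$;
- each level $j\ge1$ depends only on $(\varphi,\mu_0,\dots,\mu_{j-1})$.

A letter $x$ acts by $(\varphi,\mu)\mapsto(\varphi+\alpha,\ \mu+f_x(\varphi,\mu))$. A word $U$, read from left to right, acts by the composition $\Phi_U$. For words of equal length we regard $\Phi_U-\Phi_V$ as an element of $\mathcal B$.

**Theorem 3.1 (Fractional substitution).** Fix $\ell\ge1$ and $A\ge0$. There is $C_0=C_0(\ell,A,\nu)$ such that, for all large integers $K$ and every integer $1\le\kappa\le K^A$, there exist:

- a real polynomial $G$ with $\|G\|_1\le5^\ell$ and $|G(e^{\mathrm i\kappa})|\ge6^{-\ell}$;
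- words $U_\rho,V_\rho$ over $\{\mathtt a,\mathtt b\}$, for $2^{-K}\le\rho\le1$, all of one length at most $K^{C_0}$.

They have the following property. For every $r>0$, if $K\ge K_0(r)$, then every cascade of depth $\ell$, radius $r$, clock $\alpha=\kappa\omega$ and speed $\eta\le K^{-C_0}$ satisfies, for all real $\varphi$,

$$\Phi_{U_\rho}(\varphi,0)-\Phi_{V_\rho}(\varphi,0)=\rho\sum_tG_t\,(f_{\mathtt a}-f_{\mathtt b})(\varphi+t\alpha,0)+O_r(\rho\eta/K).\tag{1}$$

*Proof.* See Appendix B.2.

The error is proportional to $\rho$, even when $\rho$ is exponentially small and $\eta$ is only polynomially small.

### 3.3 Application to transformers

Let $K$ be a large power of two, and apply Theorem 3.1 with $\ell=D$ and $\kappa=1$. Set $\rho_j=(4/K)^j$ for $0\le j\le K/\log_2(K/4)$. By Dirichlet's approximation theorem, we can pad all the words $U_{\rho_j},V_{\rho_j}$ with $\mathtt b$'s to one polynomial length $p_*$ with $\|p_*\omega\|_{\mathbb T}\le K^{-3}$.

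The *window* consists of $2K$ slots for each $j$. A counter $n_j\in\{-K,\dots,K\}$ specifies that the first $K+n_j$ of these slots hold $U_{\rho_j}$ and the others hold $V_{\rho_j}$.

Fix $L=K^{C_1}$, where the integer $C_1\ge\max(5,C_0+1)$ is large enough that the window has length at most $L/K$. We write $[y,\mathbf n,c]$ for the prompt of length $L$ made of a prefix $y$, the window with counters $\mathbf n$, and a last token $c$.

**Lemma 3.2 (Response to the counters).** Let $\Theta$ be a bounded cube of weights. There are bounded vectors $\mathcal R=\mathcal R_\theta(y,c)\in\mathbb R^d$, independent of $\beta$, such that the following hold uniformly in $K,y,c$.

(a) For every $\theta\in\Theta$, every $j$ and every $\mathbf n$ with $n_j<K$,
$$z_\theta[y,\mathbf n+e_j,c]-z_\theta[y,\mathbf n,c]=\frac{\rho_j}{L}\big(\mathcal R+O(1/K)\big).$$

(b) For some $\gamma>0$, all $i\ne i'$ and all $\delta>0$, the set $\{\theta\in\Theta:|\mathcal R_i-\mathcal R_{i'}|\le\delta\}$ has volume $O(\delta^\gamma)$.

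*Proof.* See Appendix B.3.

### 3.4 Existence of near ties

**Theorem 3.3 (Dichotomy).** There is $C=C(D,\nu)$ such that, for almost every $\theta$:

- if $\theta$ is context-blind, the gaps of all prompts are bounded below by a positive constant;
- if $\theta$ is context-sensitive, then for every large $k$ some prompt of length at most $k^C$ has gap at most $2^{-k}$.

*Proof.* See Appendices B.4 and B.5.

**Takeaway.** Near ties do not require numerical noise. Almost every context-sensitive model has extremely sharp ones on short prompts.

## 4 BPB: Border Pair Bisection

### 4.1 The initialization stage

A *seed* is a triple $(x,x',S)$, where $x,x'$ are prompts with the same last token $c$, and $S\subset[d]$. Fix an enumeration of all seeds. Lemma B.2 gives a weight-independent way to stretch a prompt $x$ to a prompt $x^{[L]}$ of length $L$.

Given a precision $k$, let $K$ be the least power of two with $K\ge2k$, and let $J=\lceil k/\log_2(K/4)\rceil$. Every query requests one token at $T=0$.

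1. **Find a seed.** For each of the first $\log_2K$ seeds, truncate $x^{[L]}$ and $x'^{[L]}$ to prefixes $y,y'$. The seed *succeeds* if the answer to $[y,\mathbf 0,c]$ is in $S$ and the answer to $[y',\mathbf 0,c]$ is not. Take the first successful seed, and abort if there is none.
2. **Bisect the prefix.** A *hybrid* agrees with $y'$ up to some position and with $y$ afterwards. Bisect on that position to find adjacent hybrids with answers $i\in S$ and $i'\notin S$. Keep the hybrid with answer $i$.
3. **Bisect the counters.** For $j=0,\dots,J$, query $n_j=-K$ and $n_j=K$, and abort if the answers agree. Otherwise bisect to find adjacent values of $n_j$ with different answers, and keep either value.

The output is the last adjacent pair of prompts, together with their answers.

**Theorem 4.1 (Initialization).** For almost every context-sensitive $\theta$ and all large $k$, BPB does not abort. It makes at most $k+O(k/\log k)$ queries, each of length at most $k^{C}$, where $C=C(D,\nu)$. It returns prompts $x^+,x^-$ with answers $i\ne i'$. Every $\theta'$ with $\|\theta'-\theta\|\le1$ that gives the same two answers satisfies

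$$0\le z_{\theta',i}(x^+)-z_{\theta',i'}(x^+)\le2^{-k}.\tag{2}$$

*Proof.* See Appendix B.5.

### 4.2 The detection stage

Query $x^+$ and $x^-$ once each, and report a change if either answer differs from the recorded one. Integrating (2) over the $i$-th bias shows that the undetected changes of norm at most one form a set of volume $O(2^{-k})$.

### 4.3 Analysis: Type-I and Type-II errors

The Type-I error is zero, however often the check is repeated.

Call a direction $h$ *visible* if there are tokens $i\ne i'$ and a sequence of prompts along which $z_i$ and $z_{i'}$ are both within $o(1)$ of the largest logit, while $\partial_h(z_i-z_{i'})$ does not tend to zero. This is the near-tie version of the nondegeneracy condition in Theorem 3.3 of Chauvin et al. (2026a).

**Theorem 4.2 (Type-II error).** Set $k=\lceil\log_2(1/\epsilon)+3\log_2\log_2(1/\epsilon)\rceil$. The following hold for almost every context-sensitive $\theta$.

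(a) For almost every unit vector $h$, BPB detects $\theta+\epsilon h$ for all small enough $\epsilon$. Initialization and one check together use $(1+o(1))\log_2(1/\epsilon)$ output tokens and $\mathrm{polylog}(1/\epsilon)$ input tokens.

(b) Let $s(\epsilon)\le\log_2K$ tend to infinity arbitrarily slowly. Run steps 2 and 3 on every successful seed among the first $s(\epsilon)$, and monitor all the resulting pairs. Then for *every* visible $h$, the change $\theta+\epsilon h$ is detected for all small enough $\epsilon$. The cost bounds grow by a factor of at most $s(\epsilon)$.

*Proof.* See Appendix B.6.

### 4.4 BPB is optimal

Let $\mathrm{Adv}(\theta)$ be the total variation distance between a protocol's transcripts under $H_0$ and $H_1$. Its two errors sum to at least $1-\mathrm{Adv}(\theta)$.

**Theorem 4.3 (Lower bounds).** Consider any randomized adaptive protocol that generates at most $N$ tokens over both stages. Let $\epsilon\le1$, let $\Theta$ be a bounded cube, and let $h$ be any measurable function of $\theta$.

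(a) We have $\int_\Theta\mathrm{Adv}=O(2^N\epsilon)$.

(b) If all contexts come from a list of $M$ prompts chosen independently of $\theta$, then $\int_\Theta\mathrm{Adv}=O\big((\epsilon M\sqrt N)^{1/2}\big)$.

(c) For almost every context-blind $\theta$, we have $\mathrm{Adv}(\theta)=O_\theta(\epsilon\sqrt N)$.

*Proof.* See Appendix B.7.

By (a), the average advantage vanishes whenever $\log_2(1/\epsilon)-N\to\infty$. This matches Theorem 4.2, including the leading constant.

A protocol that scans a list with one-token queries, as B3IT does, has $M\le N$. By (b) it needs $N=\Omega(\epsilon^{-2/3})$, whatever temperatures it uses. Part (b) also shows that the rotary assumption cannot simply be dropped. One layer without positional encoding sees only the token counts and the last token. Prompts of length at most $L$ then give only $\mathrm{poly}(L)$ distinct logit functions, which forces a total cost of $\epsilon^{-\Omega(1)}$.

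The rate in (c) is attained, for almost every $h$ and any fixed error level, by comparing token frequencies on one prompt at $T=1$.

**Takeaway.** On a context-sensitive model, each additional output token asymptotically halves the smallest detectable change, and no protocol does better.

## 5 Related work

**Change detection behind APIs.** The closest work is Chauvin et al. (2026a), from which we take the two-stage problem and the idea of monitoring the decision border. Gao et al. (2025) compare sampled completions, and Chauvin et al. (2026b) track log-probabilities. Zhang et al. (2025) and Tan et al. (2026) optimize border prompts on a local copy of the model and evaluate them empirically. Price et al. (2026) bound the query complexity of estimating the total variation distance between autoregressive models. We know of no earlier guarantee of subpolynomial total token cost in the setting of Section 2. Locating a decision boundary by bisection is classical (Lowd and Meek, 2005).

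**Transformers on long prompts.** Our description of long prompts by empirical measures adapts the mean-field viewpoint of Sander et al. (2022) and Castin et al. (2024). Meyer et al. (2026) use that viewpoint to limit what prompts can achieve at finite precision. Rates of order $(\log L)^{D-1}/L$ appear in Xiang (2026), for the influence of a prompt, and in Lee (2026), for comparing rotary transformers on all short words. Lemmas B.1 and B.2 are routine variants of such results.

**Fine control by discrete words.** High-order cancellation underlies sigma-delta quantization (Daubechies and DeVore, 2003; Güntürk, 2003), where the response is linear. The polynomial $P$ below is the classical pigeonhole solution of the Prouhet–Tarry–Escott problem (see Borwein et al., 1999). Interpolating the iterates of a near-identity map is also a known technique (Gelfreich and Vieiro, 2018). Theorem 3.1 resembles the inverse-free Solovay–Kitaev theorem (Bouland and Giurgica-Tiron, 2021), but here the maps are unknown and nonlinear, and the same words must work for all of them.

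## 6 Conclusion

For almost every context-sensitive rotary transformer, black-box detection of a change of size $\epsilon$ costs $(1+o(1))\log_2(1/\epsilon)$ output tokens and polylogarithmically many input tokens.

The result is asymptotic, and we report no experiments. The exponent $C(D,\nu)$ is large, and the threshold on $\epsilon$ depends on the model and on the direction of the change. We count tokens rather than computation: the polynomial $P$ is found by exhaustive search, once for each $K$. We assume exact arithmetic and a provider that does not treat probes specially (see Hoque et al., 2026). Finding the best prompt-length exponent and a practical version under inference noise remain open.

## Appendix A. Notations

For a polynomial $F(\xi)$, we write $F_t$ for its coefficients and $\|F\|_1,\|F\|_2$ for the norms of the coefficient sequence. It is *ternary* if all its coefficients lie in $\{0,\pm1\}$. The $\ell_\infty$ distance from $\varphi$ to $2\pi\mathbb Z^\nu$ is $\|\varphi\|_{\mathbb T}$. The imaginary unit is $\mathrm i$. Outside Appendix B.2, implied constants may depend on the architecture and on the cube $\Theta$, but never on the prompt or on $K$.

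## Appendix B. Proofs

### B.1 Regularity and long prompts

**Lemma B.1.** Fix a cube $\Theta$.

(a) All hidden states and logits extend to bounded holomorphic functions of $\theta$ on a complex neighborhood of $\Theta$. The neighborhood and the bound do not depend on the prompt. In particular, their first two derivatives in $\theta$ are uniformly bounded.

(b) Changing one token, other than the last, in a prompt of length $L$ changes the logits by $O((\log L)^D/L)$.

*Proof.* (a) Induct on the layer. For real weights, attention is an average of bounded vectors, so the states lie in a compact set. A small complex perturbation changes all scores by a small amount. The denominator at position $t$ therefore keeps real part $\Omega(t)$, while the numerator is $O(t)$. The positionwise maps extend holomorphically near compact sets. Cauchy's estimates bound the derivatives.

(b) Let $\delta_t$ be the change at position $t$ in one layer. The change in the next layer is $O(\delta_t+t^{-1}\sum_{t'\le t}\delta_{t'})$. If the token at position $s$ is changed, induction gives $O(\mathbf 1\{t=s\}+(1+\log L)^{j-1}/t)$ after $j$ layers. ∎

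For a prompt $x$ of length $n$, let $\pi_x$ be the uniform measure on the points $(s/n,\,(n-s)\omega,\,x_s)$, $1\le s\le n$, of $[0,1]\times(\mathbb R/2\pi\mathbb Z)^\nu\times[d]$. Let $\mathcal M$ be the set of weak limits of such measures as $n\to\infty$. It is compact for a metric $\mathrm{dist}$ that induces weak convergence. Every member of $\mathcal M$ has Lebesgue first marginal.

**Lemma B.2.**

(a) There are vectors $Z_\theta(\pi,c)$, continuous in $\pi\in\mathcal M$, with the following property. If prompts $x$ end in $c$, $|x|\to\infty$ and $\pi_x\to\pi$, then $z_\theta(x)\to Z_\theta(\pi,c)$, and the gradients in $\theta$ converge too.

(b) One can define prompts $x^{[L]}$ of length $L$, using only $x$ and $\omega$, such that
$$\lim_{n\to\infty}\ \sup_{|x|=n}\ \limsup_{L\to\infty}\ \mathrm{dist}(\pi_{x^{[L]}},\pi_x)=0.$$

*Proof.* (a) We claim that for each layer there is a bounded continuous function $H$ on $(0,1]\times(\mathbb R/2\pi\mathbb Z)^\nu\times[d]$, determined by $\pi$ and $\theta$, such that $u_s-H(s/n,(n-s)\omega,x_s)\to0$ uniformly on $s\ge\tau n$, for every $\tau>0$.

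This holds for the embeddings. For the next layer, divide both attention sums by $n$. Positions below $\tau'n$ contribute $O(\tau')$. Up to $o(1)$, the rest is the integral against $\pi_x$ of a uniformly continuous kernel, restricted to first coordinates in $[\tau',s/n]$. The first marginal of $\pi$ has no atoms, so this converges to the integral against $\pi$, uniformly in the query point. The normalized denominator is $\Omega(\tau)$. Letting $\tau'\to0$ proves the claim.

Evaluating at $(1,0,c)$ and applying the head defines $Z$. A diagonal argument gives continuity in $\pi$. Lemma B.1(a) and Vitali's theorem give convergence of the gradients.

(b) The return times of a torus rotation to a neighborhood of zero have bounded gaps. So there is $\delta_n\to0$ such that any $\lceil n^{1/4}\rceil$ consecutive integers include a $t$ with $\|t\omega\|_{\mathbb T}\le\delta_n$.

Cut $x$ into $I$ chunks of length $a=\lfloor\sqrt n\rfloor$, dropping the remainder. Cut $\{1,\dots,L\}$ into cells of length $a'=a+\lceil n^{1/4}\rceil$, and assign $\lfloor L/(Ia')\rfloor$ consecutive cells to each chunk, in order. Put a copy of the chunk in each of its cells. Shift the copy within the cell so that a token moved from position $s$ to position $t$ has $\|((L-t)-(n-s))\omega\|_{\mathbb T}\le\delta_n$. Fill the other positions with $\mathtt b$.

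As $L\to\infty$ and then $n\to\infty$, the copies fill a $1-o(1)$ fraction of the positions. All but $o(n)$ tokens of $x$ are copied, equally often, and each copy is within $o(1)$ of its original in relative position and in phase. ∎

### B.2 Proof of Theorem 3.1

Assume $r\le1$. Here "poly" means at most a power of $K$ whose exponent depends only on $\ell,A,\nu$. All words will have poly length. We choose $C_0$ last, so each quantity $\mathrm{poly}\cdot\eta$ that occurs is below any required negative power of $K$. We call a term *negligible* if it is $O(4^{-K}\mathrm{poly}\cdot\eta)$. Since $\rho\ge2^{-K}$, a sum of poly many negligible terms is $O(\rho\eta/K)$.

A word of length $n$ displaces $\mu$ by at most $n\eta$. By Cauchy's estimates, this displacement has derivative $O(n\eta)$ away from the boundary of the domain. Phase increments are always reduced modulo $2\pi$. By Dirichlet's theorem, any positive integer of poly size has a multiple $n$ of poly size with $\|n\alpha\|_{\mathbb T}$ below a prescribed $1/\mathrm{poly}$. To *pad* a word is to append $\mathtt b$'s.

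#### Step 1: a cancelling polynomial

Put $w=K^3$. For subsets of $\{0,\dots,w-1\}$, the vector of power sums of orders $0,\dots,2K-1$ takes at most $(w^{2K}+1)^{2K}<2^w$ values. Two distinct subsets therefore have the same power sums. Subtract their generating polynomials and divide by the lowest term. This gives a ternary polynomial $P$ with

$$P_0=1,\qquad\deg P\le w,\qquad(1-\xi)^{2K}\mid P .$$

**Lemma B.3.** Let $S_1,S_2$ be holomorphic maps on a ball of radius $r_0$ about $s$ in a Banach space, with $\|S_i-\mathrm{Id}\|\le\delta$. Let $R>1$ satisfy $Rw\delta<r_0$. For a bounded holomorphic Banach-valued function $f$ on the ball, put

$$S_{i,\zeta}=\mathrm{Id}+\zeta(S_i-\mathrm{Id}),\qquad v_j(\zeta)=f\big(S_{2,\zeta}^{\,w-j}S_{1,\zeta}^{\,j}s\big).$$

If $\deg Y\le w$ and $(1-\xi)^t\mid Y$ with $t\ge1$, then

$$\Big\|\sum_jY_jv_j(1)\Big\|\le R^{-t}\|Y\|_1\sup_{j\le w,\ |\zeta|\le R}\|v_j(\zeta)-v_0(\zeta)\|.$$

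*Proof.* For $|\zeta|\le R$, all iterates stay in the ball. On formal power series in $\zeta$, composition with $S_{i,\zeta}$ is an operator $I+N_i$, where $N_i$ raises the order in $\zeta$. Expanding $(I+N_1)^j(I+N_2)^{w-j}$ shows that the coefficient of $\zeta^e$ in $v_j$ is a polynomial in $j$ of degree at most $e$. The weights $Y_j$ annihilate polynomials of degree below $t$. Hence $\sum_jY_jv_j=\sum_jY_j(v_j-v_0)$ vanishes to order $t$ at $\zeta=0$. Apply the Schwarz lemma. ∎

#### Step 2: real weights from ternary weights

**Lemma B.4.** Let $n_0\le\mathrm{poly}$. There are an integer $Q\in[n_0,\mathrm{poly}]$, a real polynomial $F$, and ternary polynomials $c^\sigma$ for $\sigma\in[-1,1]$, all of poly degree, such that $\|F\|_1\le5$, $|F(e^{\mathrm iQ\kappa})|\ge1/6$, and the following holds. For every word $B$ of length $Q$, every $s=(\varphi,0)$ with $\varphi$ real, and every bounded periodic holomorphic function $f$ on the domain of radius $r/2$,

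$$\sum_nc^\sigma_nf(\Phi_B^ns)=\sigma\sum_nF_nf(\Phi_B^ns)+O(4^{-K}\,\mathrm{poly}\cdot\|f\|_\infty).\tag{3}$$

*Proof.* **The stride.** Put $S=2w^3$. Choose $Q_0\in[n_0,\mathrm{poly}]$ with $\|Q_0\alpha\|_{\mathbb T}\le w^{-6}$, and let $\psi$ be the residue of least absolute value of $SQ_0\kappa$ modulo $2\pi$. Since $\alpha_1=\kappa$, we have $|\psi|\le2w^{-3}$. Mahler (1953) proved that $|\pi-a/b|>b^{-42}$ for positive integers $a,b$ with $b\ge2$. Therefore $|\psi|\ge1/\mathrm{poly}$.

Form the real polynomial $P^*$ by replacing each factor $\xi-v$ of $P$ with $|v|<1$ by $1-\bar v\xi$. Then $|P^*|=|P|$ on the unit circle, all roots of $P^*$ have modulus at least one, and $|P^*(0)|\ge1$.

The $w+1$ open discs of radius $\chi=|\psi|/4$ about the points $e^{\mathrm ij\psi}$, $1\le j\le w+1$, are disjoint. Choose $j$ so that its disc contains no root of $P^*$. Put $Q=jQ_0$ and $\xi_0=e^{\mathrm ij\psi}=e^{\mathrm iSQ\kappa}$. Note that $\|Q\alpha\|_{\mathbb T}\le2w^{-5}$.

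**A multiple of $P$ that is not small at $\xi_0$.** Let $\tau=1-\chi/(2w)$ and $H(\xi)=P(\xi)/P^*(\tau\xi)$. For $|\xi|=1\le|v|$,

$$|\tau\xi-v|^2-\tau|\xi-v|^2=(1-\tau)(|v|^2-\tau)\ge0.$$

So $|H|\le\tau^{-w/2}\le2$ on the circle. For each root $v$ of $P^*$ we also have $|\tau\xi_0-v|\le(1+\frac1{2w})|\xi_0-v|$. Hence $|H(\xi_0)|\ge e^{-1/2}$.

By Cauchy's estimate on $|\xi|=\tau^{-1/2}$, the $t$-th Taylor coefficient of $1/P^*(\tau\xi)$ has modulus at most $(1-\sqrt\tau)^{-w}\tau^{t/2}$. A truncation $Y_0$ of poly degree therefore satisfies $|PY_0|\le3$ on the circle and $|(PY_0)(\xi_0)|\ge1/2$.

Choose $n\le\mathrm{poly}$ larger than $\deg(PY_0)$ and than $4/|\sin j\psi|$. The polynomial $Y_1(\xi)=n^{-1}\sum_{t<n}\cos(tj\psi)\xi^t$ satisfies $\|Y_1\|_2\le n^{-1/2}$. Summing a geometric series gives $|Y_1(\xi_0)|\ge3/8$. With $Y=Y_0Y_1$, Parseval's identity and Cauchy–Schwarz give

$$\|PY\|_1\le\sqrt{2n}\cdot3n^{-1/2}<5,\qquad|(PY)(\xi_0)|\ge3/16 .$$

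Set $F(\xi)=(PY)(\xi^S)$.

**Rounding.** Round the coefficients of $\sigma Y$ to the nearest integers, obtaining $Y^\sigma$. The integer polynomial $Z=PY^\sigma$ has coefficients of modulus at most $5+(w+1)/2\le w$. Define

$$c^\sigma(\xi)=\sum_t\operatorname{sgn}(Z_t)\,\xi^{St}\sum_{a=1}^{|Z_t|}\big(1-P(\xi^{w^2+a})\big).$$

For $1\le a,b\le w$, the exponents $(w^2+a)b=w^2b+ab$ are distinct, because $1\le ab\le w^2$. They are also below $S$. Thus $c^\sigma$ is ternary.

Both $c^\sigma(\xi)-Z(\xi^S)$ and $Z(\xi^S)-\sigma F(\xi)$ are combinations of terms $\xi^tP(\xi^e)$ with $e\le S$, and their coefficients have poly total modulus. For each such term, apply Lemma B.3 to the polynomial $P$ at the point $\Phi_B^ts$, with $S_1=\Phi_B^e$, $S_2=\mathrm{Id}$, $R=2$ and $r_0=r/4$. This is allowed because $\|\Phi_B^e-\mathrm{Id}\|=O(w^{-2})$. The term contributes $O(4^{-K}w\|f\|_\infty)$, which proves (3). ∎

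#### Step 3: depth one

Apply Lemma B.4 with $n_0=1$. Build $U_\rho$ and $V_\rho$ from blocks of length $Q$, indexed from $0$ up to the degree bound. Block $n$ is $\mathtt a\mathtt b^{Q-1}$ in $U_\rho$ if $c^\rho_n=1$, and in $V_\rho$ if $c_n^\rho=-1$. All other blocks are $\mathtt b^Q$.

Level $0$ follows the same orbit for every word, and level $1$ feeds into nothing. The difference of the final states is therefore exactly

$$\sum_nc^\rho_n\,(f_{\mathtt a}-f_{\mathtt b})\big(\Phi_{\mathtt b^Q}^n(\varphi,0)\big).$$

By (3), we may replace $c_n^\rho$ by $\rho F_n$ with negligible error. Replacing the states by $(\varphi+nQ\alpha,0)$ then costs $O(\rho\eta^2\,\mathrm{poly})$. This proves (1) with $G(\xi)=F(\xi^Q)$.

#### Step 4: an amplitude parameter

Assume the theorem for depth $\ell$ and every $A$, and consider a cascade of depth $\ell+1$. The words for depth $\ell$ may have a large unwanted effect on the new level. We will give them an amplitude $\lambda$ and extract the part of their effect that is linear in $\lambda$.

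Choose $p\le\mathrm{poly}$ with $\|p\alpha\|_{\mathbb T}\le w^{-5}$. For $\lambda=0,\dots,w$, put

$$B_\lambda=(\mathtt a\mathtt b^{p-1})^\lambda(\mathtt b^p)^{w-\lambda}.$$

Let $g_\lambda(\varphi,\mu)$ be the displacement of $\mu$ under $B_\lambda$. Let $\Delta_t$ be its $t$-th forward difference in $\lambda$ at $0$.

At any point of the domain of radius $3r/4$, apply Lemma B.3 with $S_1=\Phi_{\mathtt a\mathtt b^{p-1}}$, $S_2=\Phi_{\mathtt b^p}$, $f=\mu$, $R=w^3$ and $Y=(\xi-1)^t$. The scaled maps move the phase identically, differ by $O(R\eta)$, and are $(1+O(Rp\eta))$-Lipschitz in $\mu$. Hence $\|v_j-v_0\|=O(wR\eta)$, and

$$\|\Delta_t\|=O(2^tw^{4-3t}\eta)\qquad(1\le t\le w).$$

Extend $g_\lambda$ to complex $\lambda$ by Newton's formula $g_\lambda=\sum_{t\le w}\binom\lambda t\Delta_t$. For $|\lambda|\le w^2$ we have $|\binom\lambda t|\le(2w^2)^t$, so $\|g_\lambda\|\le\mathrm{poly}\cdot\eta$. Moreover $\Delta_1=f_{\mathtt a}-f_{\mathtt b}+O(wp\eta^2)$, so

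$$X:=\partial_\lambda g_\lambda\big|_{\lambda=0}=\sum_{t=1}^w\frac{(-1)^{t-1}}t\Delta_t=f_{\mathtt a}-f_{\mathtt b}+O(\eta/K).\tag{4}$$

Let $G$, $U=U_\rho$ and $V=V_\rho$ be given by the induction hypothesis for the clock $\alpha'=wp\alpha$. Define $U(\lambda)$ and $V(\lambda)$ by substituting $B_\lambda$ for $\mathtt a$ and $B_0$ for $\mathtt b$. Pad them to a length $p'$ with $\|p'\alpha\|_{\mathbb T}\le w^{-2}$.

Through $g_\lambda$, the maps $\Phi_{U(\lambda)}$ and $\Phi_{V(\lambda)}$ extend holomorphically to $|\lambda|\le w^2$. Their difference

$$\mathcal E(\lambda,s)=\Phi_{U(\lambda)}(s)-\Phi_{V(\lambda)}(s)$$

is bounded by $\mathrm{poly}\cdot\eta$ and vanishes at $\lambda=0$. We need two facts about it at states $s=(\varphi,\mu^\circ)$ with $\varphi$ real and $\|\mu^\circ\|\le r/4$.

**Fact 1.** *For $\lambda\in\{0,\dots,w\}$, levels $0,\dots,\ell$ of $\mathcal E(\lambda,s)$ are $O(\rho wp\eta)$.*

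On these levels, recentered at $\mu^\circ$, the pair $(g_\lambda,g_0)$ is a cascade of depth $\ell$, radius $r/4$, clock $\alpha'$ and speed $wp\eta$. Apply the induction hypothesis. Padding changes the bound by at most a constant factor.

**Fact 2.** *On all levels,*

$$\partial_\lambda\mathcal E(0,s)=\rho\sum_tG_t\,(f_{\mathtt a}-f_{\mathtt b})(\varphi+t\alpha',\mu^\circ)+O(\rho\eta/K).$$

Let $s_t=\Phi_{B_0}^t(s)$, $M_0=I$ and $M_{t+1}=(I+D_\mu g_0(s_t))M_t$. Index the letters of $U$ and $V$ from $0$. The chain rule gives

$$\partial_\lambda\mathcal E(0,s)=M_*\sum_t\big(\mathbf 1\{U_t=\mathtt a\}-\mathbf 1\{V_t=\mathtt a\}\big)M_{t+1}^{-1}X(s_t),\tag{5}$$

where $M_*=I+O(p'\eta)$ is the derivative in $\mu$ of the whole word $V(0)$.

Now form an auxiliary cascade with clock $\alpha'$. Its level $0$ is $(\mu-\mu^\circ,\,M-I)$, with increment $(g_0,\,(D_\mu g_0)M)$. Its level $1$ has increment $wp\,M^{-1}(I+D_\mu g_0)^{-1}X$ for $\mathtt a$, and $0$ for $\mathtt b$. Any higher levels are trivial. This cascade has radius $r/4$ and speed $O(wp\eta)$.

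The difference that $U$ and $V$ produce on its level $1$ is $wp$ times the sum in (5). Apply the induction hypothesis, divide by $wp$, and use (4). This proves Fact 2.

#### Step 5: extracting the linear part

Apply Lemma B.4 with $n_0=(w+1)p'$. Let $B$ be the word $V(0)V(1)\cdots V(w)$, padded to length $Q$. The *reference word* consists of copies of $B$, indexed from $0$ up to the degree bound. Read it from $(\varphi,0)$, and let $s_{n,\lambda}$ be the state on entering $V(\lambda)$ in copy $n$.

For $1\le\lambda\le w$, put $\sigma_\lambda=-P_\lambda/\lambda$. Obtain $U'$ from the reference word by replacing $V(\lambda)$ with $U(\lambda)$ in copy $n$ whenever $c_n^{\sigma_\lambda}=1$. Obtain $V'$ by doing so whenever $c_n^{\sigma_\lambda}=-1$.

Make the replacements one at a time, from right to left. Each replaced block is then entered at the state $s_{n,\lambda}$, and its exit state changes by $\mathcal E(\lambda,s_{n,\lambda})$. The displacement caused by the rest of the word does not depend on level $\ell+1$. By Fact 1, it changes by only $O(\rho\eta^2\,\mathrm{poly})$. Hence

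$$\Phi_{U'}(\varphi,0)-\Phi_{V'}(\varphi,0)=\sum_{\lambda=1}^w\sum_nc_n^{\sigma_\lambda}\,\mathcal E(\lambda,s_{n,\lambda})+O(\rho\eta/K).$$

For each $\lambda$, apply (3) to $f=\mathcal E\big(\lambda,\Phi_{V(0)\cdots V(\lambda-1)}(\cdot)\big)$. Up to a negligible error, the double sum equals

$$\sum_nF_n\sum_{\lambda=1}^w\sigma_\lambda\,\mathcal E(\lambda,s_{n,\lambda}).\tag{6}$$

Fix $n$. The points $(\lambda,s_{n,\lambda})$ form an orbit of the holomorphic map

$$(\lambda,s)\mapsto\big(\lambda+1,\ \Phi_{V(\lambda)}(s)\big).$$

In the coordinates $(\lambda/w^2,s)$, this map is within $O(w^{-2})$ of the identity. The function $\mathcal E(\lambda,s)/\lambda$ is holomorphic, is bounded by $\mathrm{poly}\cdot\eta$, and equals $\partial_\lambda\mathcal E(0,s)$ at $\lambda=0$. Apply Lemma B.3 to this map and this function, with $S_2=\mathrm{Id}$, $R=2$ and $Y=P$. Since $P_0=1$, the inner sum in (6) equals $\partial_\lambda\mathcal E(0,s_{n,0})$ up to a negligible error.

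Finally, use Fact 2, the bound $\|F\|_1\le5$, and $s_{n,0}=(\varphi+nQ\alpha,\,O(\mathrm{poly}\cdot\eta))$. This gives (1) for $U',V'$ with

$$G'(\xi)=F(\xi^Q)\,G(\xi^{wp}).$$

We have $\|G'\|_1\le5^{\ell+1}$ and $|G'(e^{\mathrm i\kappa})|\ge6^{-\ell-1}$. Neither $G'$ nor the common length of $U',V'$ depends on $\rho$, and that length is poly. This completes the induction. ∎

### B.3 Proof of Lemma 3.2

**The cache is a cascade.** For each head, encode the text read so far by the function

$$\mathbf q\mapsto L^{-1}\sum_se^{\langle\mathbf q,\mathbf k_s\rangle}(1,\mathbf v_s).$$

We view it in the Banach space of bounded holomorphic functions on a complex ball that contains all possible queries well inside it. Level $j$ consists of these functions for the heads of layer $j$. Level $0$ is trivial.

In each layer, a new token at phase $\varphi$ adds its own term to the cache and evaluates the result at its query. The term it adds is $O(1/L)$ and depends only on $\varphi$ and the lower levels. For the cache of any text of length between $L/2$ and $L$, the denominators at real queries are $\Omega(1)$. The forward pass is therefore bounded and holomorphic in $(\theta,\varphi,\mu)$ on a complex neighborhood whose radius does not depend on the text or on $L$.

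Centered at any such cache, we obtain a cascade of depth $D$, clock $\omega$ and speed $O(1/L)$. Likewise, the logits after a last token $c$ at position $L$ are a bounded holomorphic function $z^c(\mu)$ of the preceding cache.

**Part (a).** Let $\mu_y$ be the cache after $y$, and let $\varphi_0=(|y|+1)\omega$. Define

$$\mathcal R=L\cdot Dz^c(\mu_y)\Big[\sum_tG_t\,(f_{\mathtt a}-f_{\mathtt b})(\varphi_0+t\omega,\mu_y)\Big].$$

It is bounded and does not involve $\beta$.

The window has at most $K^2$ slots, so each starts at a phase within $1/K$ of $\varphi_0$. Throughout the window, the cache is within $O(1/K)$ of $\mu_y$. Raising $n_j$ replaces one $V_{\rho_j}$ by $U_{\rho_j}$. By Theorem 3.1, this changes the cache by $\rho_j$ times the bracketed vector, plus $O(\rho_j/(LK))$. The rest of the window has derivative $I+O(1/K)$ in $\mu$, and $Dz^c$ varies by $O(1/K)$. This proves (a).

**Part (b).** We may enlarge $\Theta$. By Lemma B.1(a), $\mathcal R_i-\mathcal R_{i'}$ is uniformly bounded and holomorphic on a fixed complex neighborhood of $\Theta$. We first find a point $\theta^*$ where it is not small.

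Embed $\mathtt a$ as $e_1$ and all other tokens as $e_2$. Use a single head of the first layer. Before rotation, give every token the same unit query and the same key of length $\sigma$, both in the first rotary plane. Give $\mathtt a$ the value $e_1$ and every other token the value $0$. Let row $i$ of $W$ be $e_1^{\mathsf T}$, and set all remaining weights to zero.

Replacing $\mathtt b$ by $\mathtt a$ changes only the attention numerator. The derivative of the first coordinate of $\mathrm{Norm}$ in the direction $e_1$ is positive, and bounded below on compact sets. So $\mathcal R_i-\mathcal R_{i'}$ is a factor $\Omega(1)$ times

$$\sum_tG_te^{\sigma\cos(t+\psi)}=G(1)+\sigma\operatorname{Re}\big(e^{\mathrm i\psi}G(e^{\mathrm i})\big)+O(5^D\sigma^2).$$

The direction of the key lets us choose $\psi$ freely. Choose it so that the second term has modulus $\sigma|G(e^{\mathrm i})|\ge6^{-D}\sigma$ and does not oppose the sign of $G(1)$. For a small constant $\sigma$, this gives $|\mathcal R_i-\mathcal R_{i'}|=\Omega(1)$ at $\theta^*$, uniformly in $K,y,c$.

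The rest is a standard small-value estimate. Restrict the function to a segment of $\Theta$ starting at $\theta^*$, parametrized by length $t$. Jensen's formula bounds by a constant $N_0\ge1$ the number of its zeros $t_l$ in a fixed complex neighborhood of the segment. Dividing out these zeros and applying Harnack's inequality gives the lower bound $\Omega(\prod_l|t-t_l|)$ on the segment. The function is therefore at most $\delta$ in modulus on a set of length $O(\delta^{1/N_0})$. Integrate in polar coordinates about $\theta^*$. ∎

### B.4 Proof of Theorem 3.3

For almost every $\theta$, no prompt has two equal logits, since there are countably many prompts and each equality determines one bias.

Fix tokens $c,i$ and a nonempty member $\mathcal O$ of a countable base of $\mathcal M$. The quantity

$$\sup_{\pi\in\mathcal O}\Big(Z_i(\pi,c)-\max_{i'\ne i}Z_{i'}(\pi,c)\Big)$$

equals $\beta_i$ plus a function of the other weights. So for almost every $\theta$ none of these suprema is zero. This implies:

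> $(\star)$ If $i$ is a maximizer of $Z(\pi,c)$, then it is the unique maximizer at points of $\mathcal M$ arbitrarily close to $\pi$.

There are now two cases.

*Case 1: for each $c$, only one token is ever a maximizer of $Z(\cdot,c)$.* By compactness and Lemma B.2(a), this token answers all long prompts ending in $c$, with gap bounded below. The finitely many remaining prompts have positive gaps. The model is context-blind and the first assertion holds.

*Case 2: for some $c$, two tokens $i\ne i'$ are maximizers somewhere.* By $(\star)$, they are the unique maximizers at some $\pi$ and $\pi'$. By Lemma B.2(a), the model is context-sensitive. Choose long prompts $x,x'$ ending in $c$, with measures close to $\pi,\pi'$. Stretching changes these measures little, and the window occupies only a $1/K$ fraction of the positions. Hence **the fixed seed $(x,x',\{i\})$ succeeds for all large $K$**. The second assertion then follows from (2) with $\theta'=\theta$, which is proved next. ∎

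Both cases occur on open sets. A sufficiently large bias gives Case 1. For Case 2, use $\theta^*$ with $\sigma=0$. Logit $i$ has different limits on $\mathtt a^n\mathtt b$ and on $\mathtt b^{n+1}$. Put $\beta_{i'}$ between these limits and make the remaining biases very negative. By Lemma B.1(a), both examples persist under small perturbations.

### B.5 Proof of Theorem 4.1

**Excluding bad weights.** Fix a cube $\Theta$. The first $\log_2K$ seeds give at most $L\log_2K$ hybrid prompts $[y,\mathbf 0,c]$, and this collection does not depend on $\theta$. Call $\theta$ *$K$-bad* if, for one of these prompts, either:

1. three logits lie in an interval of length $K^2/L$; or
2. some $i\ne i'$ satisfy both $|z_i-z_{i'}|\le(\log K)^{D+1}/L$ and $|\mathcal R_i-\mathcal R_{i'}|\le K^{-1/2}$.

Integrate over the biases first, recalling that $\mathcal R$ does not depend on them. By Lemma 3.2(b), the $K$-bad weights in $\Theta$ have volume

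$$O\Big(\frac{K^4\log K}{L}+(\log K)^{D+2}K^{-\gamma/2}\Big).$$

This is summable over powers of two. By Borel–Cantelli, almost every $\theta$ is $K$-bad only finitely often. Fix such a $\theta$ in Case 2 above, and take $k$ large.

**Steps 1 and 2.** Some seed succeeds. Consider any successful seed among the first $\log_2K$. By Lemma B.1(b), the hybrid kept in step 2 satisfies

$$0\le g:=z_i-z_{i'}\le(\log K)^{D+1}/L .$$

Since $\theta$ is not $K$-bad, we have $|\mathcal R_i-\mathcal R_{i'}|>K^{-1/2}$, and every other logit is more than $K^2/L$ below $z_i$. The counters move the logits by only $O(K/L)$ in total. Every later answer is thus $i$ or $i'$, and reveals the sign of $g$.

**Step 3.** Put $a_j=\rho_j|\mathcal R_i-\mathcal R_{i'}|/L$. By Lemma 3.2(a), each increment of $n_j$ moves $g$ in one fixed direction, by an amount strictly between $a_j/2$ and $2a_j$.

We show by induction that $|g|\le Ka_j/2$ when round $j$ begins. For $j=0$ this holds because $Ka_0>K^{1/2}/L$. If it holds for $j$, then $g$ has opposite signs at $n_j=\pm K$, and bisection finds adjacent values with opposite signs. At either value,

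$$|g|\le2a_j=Ka_{j+1}/2 .$$

So BPB never aborts. The number of queries is at most

$$2\log_2K+\log_2L+(J+1)(\log_2K+3)=k+O(k/\log k),$$

and each has length $L\le(4k)^{C_1}$.

**The final pair.** The prompts $x^+,x^-$ differ by one unit of $n_J$. Apply Lemma 3.2(a) on a cube containing the unit ball about $\theta$. For every $\theta'$ in that ball,

$$|g_{\theta'}(x^+)-g_{\theta'}(x^-)|=O(\rho_J/L)\le2^{-k}.$$

If both answers persist, then $g_{\theta'}(x^-)\le0\le g_{\theta'}(x^+)$. This gives (2). ∎

### B.6 Proof of Theorem 4.2

Let $g_k(\theta')=z_{\theta',i}(x^+)-z_{\theta',i'}(x^+)$ for a pair produced at precision $k$. Suppose this pair misses $\theta+\epsilon h$. Then (2) holds at both $\theta$ and $\theta+\epsilon h$. Lemma B.1(a) and Taylor's formula give

$$|\partial_hg_k(\theta)|\le2^{-k}/\epsilon+O(\epsilon)=O(k^{-3}).\tag{7}$$

**(a)** The bias coordinates give $\|\nabla g_k\|\ge1$, and $g_k$ does not depend on $h$. So the unit vectors with $|\partial_hg_k(\theta)|\le k^{-2}$ have measure $O(k^{-2})$. By Borel–Cantelli, almost every $h$ violates (7) for all large $k$. The costs follow from Theorem 4.1.

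**(b)** Take a sequence of prompts witnessing that $h$ is visible. There are no exact ties, so their lengths tend to infinity. Passing to a subsequence, we obtain $(\pi,c)$ at which two tokens $i_0,i_1$ are maximizers and $\partial_hZ_{i_0}>\partial_hZ_{i_1}$. Let

$$S=\{i:\partial_hZ_i(\pi,c)\ge\partial_hZ_{i_0}(\pi,c)\}.$$

By Lemma B.2(a), there are a weak neighborhood $\mathcal O$ of $\pi$ and $\delta>0$ with the following property. Every long prompt ending in $c$ whose measure lies in $\mathcal O$ has $\partial_h(z_i-z_{i'})\ge\delta$ for all $i\in S$ and $i'\notin S$.

If the measures of two sequences of equally long prompts converge to $\pi$, so do the measures of their hybrids. To see this, pass to a subsequence along which the relative cut point converges, and use that the first marginal of $\pi$ has no atoms. Inserting the window does not affect the limit.

By $(\star)$ and Lemma B.2, we can therefore fix a seed $(x,x',S)$ such that, for all large $K$, its two answers are $i_0$ and $i_1$, and all its hybrids have measure in $\mathcal O$ for every setting of the counters. This seed is eventually among the first $s(\epsilon)$. Appendix B.5 applies to it, and its pair has $\partial_hg_k(\theta)\ge\delta$. This contradicts (7) for small $\epsilon$. ∎

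### B.7 Proof of Theorem 4.3

By Lemma B.1(a), the change moves every logit of every context by at most $C\epsilon$.

**(a)** Sampling at temperature $T$ is equivalent to taking the largest coordinate of $z+T\Gamma$, where $\Gamma$ is a fresh vector of independent standard Gumbel variables. Couple the two hypotheses by using the same Gumbel vectors and the same protocol randomness, and condition on these. The transcripts can differ only if, at some step of the run under $H_0$, some token $i$ wins by a margin of at most $2C\epsilon$.

Fix $i$ and all weights except $\beta_i$. After $t$ steps, the $\beta_i$-axis splits into at most $2^t$ intervals on which the transcript is constant. Indeed, on one such interval the next context and temperature are fixed. The next token is then $i$ above one threshold, and one fixed other token below it.

Fewer than $2^N$ thresholds arise in all. If $i$ wins by at most $2C\epsilon$, then $\beta_i$ is within $2C\epsilon$ of one of them. Integrating over the other weights and the randomness, and summing over $i$, gives $O(2^N\epsilon)$.

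**(b) and (c)** Suppose every context used has gap at least $\delta\ge4C\epsilon$. At $T=0$ the answers agree. At $T>0$, apply Taylor's formula to the log-partition function. The KL divergence between the two next-token laws equals $1/(2T^2)$ times the variance of the logit change, computed under the softmax of an intermediate logit vector. That vector has gap at least $\delta/2$. Hence, uniformly in $T$,

$$\mathrm{KL}\le\frac{(2C\epsilon)^2}{2T^2}\,d\,e^{-\delta/(2T)}=O(\epsilon^2/\delta^2).$$

The chain rule and Pinsker's inequality give $\mathrm{Adv}=O(\epsilon\sqrt N/\delta)$. This bound holds trivially when $\delta<4C\epsilon$. Together with Theorem 3.3, it proves (c).

For (b), condition on the list. Integration over the biases shows that all $M$ gaps are at least $\delta$ outside a set of volume $O(M\delta)$. Thus $\int_\Theta\mathrm{Adv}=O(M\delta+\epsilon\sqrt N/\delta)$. Take $\delta=(\epsilon\sqrt N/M)^{1/2}$. ∎
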